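# MAXIMUM LIKELIHOOD ESTIMATION OF AN INCREASING HAZARD RATE WITH MULTIPLICATIVE CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifetime $X$ with nondecreasing hazard rate $h$ is observed only through $n$ copies of $Y=XU$, where $U$ is uniform on $[0,1]$ and independent of $X$. We show that the log-likelihood is concave in $h$ and has a unique maximiser, which is a step function. This estimator has no smoothing parameter. Once truncated at $n^{1/4}$, it satisfies a nonasymptotic oracle inequality at every point $x$ strictly between $0$ and the right end of the support, with no smoothness assumption and no factor $\ln n$. If $h(x)>0$, the bound matches a two-point lower bound for that particular $h$. When the mean of $X$ and the hazard rate slightly beyond $a$ are bounded, the integrated squared risk on $[0,a]$ has the minimax order $n^{-1/3}$. If $h$ is also $\beta$-Hölder with $\beta\le1$, this risk is $O(n^{-2\beta/(2\beta+3)})$. At points where $h'>0$, we obtain the limit distribution, at rate $n^{1/5}$, and an asymptotically pivotal statistic.

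**Keywords.** Adaptive procedure. Hazard rate estimation. Maximum likelihood. Multiplicative censoring model. Shape constraint.

**AMS Subject Classification.** 62G05; 62G20; 62N01.

## 1. Introduction

This paper deals with the hazard rate $h$ of a positive random variable $X$, when the data are

$$Y_i=X_iU_i,\qquad i=1,\dots,n. \tag{1}$$

The $X_i$ are copies of $X$, the $U_i$ are uniform on $[0,1]$, and all these variables are independent and unobserved. We assume that $h$ is nondecreasing, that is, $X$ has increasing failure rate (IFR). For example, the age of the item in service in a stationary renewal process follows (1), with $X$ the length-biased lifetime. Length bias preserves the IFR property.

Model (1) goes back to Vardi (1989), who studied the unconstrained maximum likelihood estimator (MLE) of the law of $X$. The theory of Vardi and Zhang (1992) and of Asgharian et al. (2012) requires a positive proportion of direct observations. Without them the problem is ill-posed, and it has mostly been treated by smoothing: see Andersen and Hansen (2001) and Brunel et al. (2016), and, for general multiplicative errors, Belomestny and Goldenshluger (2020), Brenner Miguel et al. (2023) and Johannes and Siebel (2026).

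Our starting point is the work of Chagny, Comte and Roche (2016) on the hazard rate. They minimise a quadratic contrast over linear spaces and obtain the rate $n^{-2\beta/(2\beta+3)}$ for the integrated risk on $[0,a]$ when $h$ is $\beta$-Hölder. Their procedure needs a penalty constant, calibrated by simulation, and a preliminary estimator of the density of $Y$ at $a$. They do not treat pointwise risk, limit distributions or confidence intervals.

With direct or right-censored data, monotonicity of $h$ removes the need for tuning. The MLE is then the slope of a convex minorant: see Grenander (1956), Marshall and Proschan (1965), Prakasa Rao (1970) and Huang and Wellner (1995). This description is lost in model (1), where the likelihood of an observation involves $h$ on the whole half-line. Moreover, IFR laws do not form a convex set, so concavity of the log-likelihood in the law of $X$ does not give a convex problem. The closest result we know for indirect data is that of Jongbloed and van der Meulen (2009), on a concave distribution function under additive noise. They prove consistency of the MLE and a limit theorem for a least squares estimator. To our knowledge, the IFR maximum likelihood estimator has not been studied in model (1).

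We prove that this estimator solves a finite-dimensional convex programme, that it makes the bias-variance compromise separately at each point, and that it yields confidence intervals where $h'>0$. The main step is a deterministic bound on the integrated score (Lemma 5.1), which controls the nonlocal part of the likelihood. It plays the role of the Marshall inequality of Dümbgen et al. (2007), and it rests on a Wronskian-type identity for model (1).

The remaining local problem resembles convex regression, and we borrow several ideas from that literature. The tent-shaped test functions come from Dümbgen et al. (2004) and Dümbgen and Rufibach (2009). The limit process and the scheme for passing to the limit are those of Groeneboom et al. (2001a,b). The function-by-function benchmark is that of Cai and Low (2015), and the studentisation is due to Deng et al. (2023).

Monotonicity is assumed on the whole support, whereas Chagny et al. make no shape assumption. Also, where $h'>0$, the MLE does not benefit from smoothness of order $\beta>1$, as projection estimators can.

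Section 2 defines the estimator. Section 3 gives the risk bounds and Section 4 the limit distribution. The proofs are gathered in Section 5.

## 2. Estimation procedure

**2.1. Notations.** Let $S(x)=\mathbb P(X\ge x)$. The law of $X$ is IFR if there are $\tau_X\in(0,\infty]$ and a nondecreasing right-continuous $h:[0,\tau_X)\to[0,\infty)$ such that $S=e^{-H}$ on $[0,\tau_X]$, with $H(x)=\int_0^xh$, and $S=0$ beyond $\tau_X$. An atom at $\tau_X$ is allowed. We put $h=+\infty$ on $[\tau_X,\infty)$.

The density $g$ and the survival function $G$ of $Y$ satisfy

$$g(y)=\mathbb E\big[X^{-1}\mathbf 1_{\{X\ge y\}}\big],\qquad G(y)=y\int_y^\infty\frac{S(x)}{x^2}\,dx,\qquad S(y)=G(y)+yg(y). \tag{2}$$

Fix $0<a<a'$ and $L\ge2$. Let $\|\cdot\|$ be the norm of $\mathbb L^2([0,a])$, and let

$$\mathcal I=\{\text{IFR laws with } h(a')\le L\text{ and }\mathbb E[X]\le L\}.$$

Every IFR law belongs to such a class for any $a'<\tau_X$ and $L$ large enough. We write

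$$\theta=\min\Big(\frac14,\frac{a'-a}{6a}\Big),\qquad \ell(x)=1+\ln\frac{a'}x,\qquad D(x,b)=h(x+b)-h(x-b).$$

Finally, $P_n$ is the empirical measure of the sample, $G_n(x)=P_n((x,\infty))$, $Y_{(1)}=\min_iY_i$ and $T=\max_iY_i$. We work on the almost sure event that the observations are distinct and $T<\tau_X$.

**2.2. Definition of the likelihood contrast.** A law with positive likelihood has $S(T)>0$. Replacing $X$ by $\min(X,T)$ preserves the IFR property, and it strictly increases the likelihood unless $X\le T$ almost surely. We may therefore restrict attention to the cone $\mathcal C_n$ of nonnegative, nondecreasing, right-continuous, integrable hazard rates on $[0,T)$, the remaining mass being placed at $T$. By (2), maximising the likelihood amounts to minimising

$$\gamma_n(k)=\frac1n\sum_{i=1}^n\left[\int_0^{Y_i}k-\ln\left(1-Y_i\int_{Y_i}^T\exp\Big(-\int_{Y_i}^xk\Big)\frac{dx}{x^2}\right)\right],\qquad k\in\mathcal C_n. \tag{3}$$

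The argument of the logarithm lies in $[Y_i/T,1]$. The integral inside it is convex in $k$, and $u\mapsto-\ln(1-u)$ is convex and increasing. Hence $\gamma_n$ is convex.

**2.3. Definition of the estimator.**

**Proposition 2.1.** *The contrast $\gamma_n$ has a unique minimiser $\widehat h$ over $\mathcal C_n$. It vanishes on $[0,Y_{(1)})$ and is a step function whose jumps occur at observations.*

Thus $\widehat h$ is obtained by minimising a smooth convex function of $n-1$ nonnegative jump sizes. A hat marks every quantity attached to the fitted law, such as $\widehat H,\widehat S,\widehat g,\widehat G$. Since $\widehat h=+\infty$ beyond $T$, risk bounds are stated for

$$\widetilde h=\min(\widehat h,n^{1/4}).$$

## 3. Bounds on the risk of the estimator

**Theorem 3.1.** *There is a constant $C$, depending only on $a,a',L$, such that for every law in $\mathcal I$, every $n\ge1$ and every $x\in(0,a]$,*

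$$\mathbb E\big[(\widetilde h(x)-h(x))^2\big]\le C\min\left(1,\ \inf_{0<b\le\theta x}\Big\{D(x,b)^2+\frac{x\ell(x)^4}{nb^3}\Big\}\right), \tag{4}$$

$$\mathbb E\big[(\widehat S(x)-S(x))^2\big]\le C\inf_{0<b\le\theta x}\Big\{b^2D(x,b)^2+\frac{x\ell(x)^4}{nb}\Big\}. \tag{5}$$

*Moreover, $\widetilde h=\widehat h$ on $[0,a]$ with probability at least $1-C/n$.*

The factor $x\ell(x)^4$ is bounded. The two terms in (4) are therefore a squared bias and a variance at bandwidth $b$, and the MLE behaves as if the best $b$ were known at each point. The hazard rate may have jumps, flat parts or a singular component.

**Corollary 3.1.** *Assume that the law of $X$ belongs to $\mathcal I$.*

(i) *Uniformly over $\mathcal I$, $\mathbb E\|\widetilde h-h\|^2\le Cn^{-1/3}$ and $\mathbb E\|\widehat S-S\|^2\le Cn^{-4/5}$.*

(ii) *If $h$ lies in a Hölder ball of order $\beta\in(0,1]$ on $[0,a']$, then $\mathbb E\|\widetilde h-h\|^2=O(n^{-2\beta/(2\beta+3)})$, uniformly over such laws.*

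(iii) *Fix $x\in(0,a]$. If $D(x,b)=O(b^\beta)$ as $b\to0$ for some $\beta>0$, the risk in (4) is $O(n^{-2\beta/(2\beta+3)})$. If $h$ is constant near $x$, it is $O(1/n)$.*

Part (ii) gives the rate of Chagny et al. (2016) without model selection. For $\beta<3/4$, part (i) gives a faster rate, owing to monotonicity. The next result shows that (4), at a fixed point, and the first bound in (i) have the right order.

**Proposition 3.1.** (i) *Fix a law in $\mathcal I$ and $x\in(0,a]$ with $h(x)>0$. Put*

$$\omega_n^2=\inf_{0<b\le\theta x}\{D(x,b)^2+(nb^3)^{-1}\}.$$

*There are $c>0$ and IFR hazard rates $h_n$ such that, for $n$ large, every estimator $\check h$ satisfies*

$$\max_{k\in\{h,h_n\}}\mathbb E_k\big[(\check h(x)-k(x))^2\big]\ge c\,\omega_n^2 .$$

(ii) *There is $c>0$ such that $\inf_{\check h}\sup_{\mathcal I}\mathbb E\|\check h-h\|^2\ge cn^{-1/3}$ for $n$ large.*

## 4. Limit distribution and confidence intervals

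Let $B$ be a two-sided standard Brownian motion and $\mathbb Y(t)=t^4+\int_0^tB(s)\,ds$. By Theorem 2.1 of Groeneboom et al. (2001a), there is an almost surely unique function $\mathbb H$ such that

$$\mathbb H\ge\mathbb Y,\qquad \mathbb H''\text{ is convex},\qquad \int_{\mathbb R}(\mathbb H-\mathbb Y)\,d\mathbb H'''=0. \tag{6}$$

Let $(t_-,t_+)$ be the largest open interval containing $0$ on which $\mathbb H''$ is affine. Almost surely, $-\infty<t_-<0<t_+<\infty$ (see Section 5.6).

**Theorem 4.1.** *Assume that $X$ is IFR and that $h$ is differentiable at $x\in(0,\tau_X)$, with $h'(x)>0$. Put $\sigma^2=x^2g(x)/S(x)^2$. Then*

$$\begin{pmatrix}n^{1/5}(\widehat h(x)-h(x))\\ n^{2/5}(\widehat S(x)-S(x))\end{pmatrix}\xrightarrow{\ d\ }\begin{pmatrix}\big(\sigma^2h'(x)^3/24^3\big)^{1/5}\,\mathbb H'''(0)\\ -S(x)\big(\sigma^4h'(x)/24\big)^{1/5}\,\mathbb H''(0)\end{pmatrix}.$$

*Let $\widehat l$ be the length of the step of $\widehat h$ that contains $x$, and let $\widehat\sigma^2=x^2\widehat g(x)/\widehat S(x)^2$. Then*

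$$\frac{\sqrt{n\widehat l^{\,3}}}{\widehat\sigma}\big(\widehat h(x)-h(x)\big)\xrightarrow{\ d\ }\mathbb T:=(t_+-t_-)^{3/2}\,\mathbb H'''(0).$$

The law of $\mathbb T$ involves no unknown quantity. If $z$ is a continuity point of the law of $|\mathbb T|$, the interval $\widehat h(x)\pm z\widehat\sigma(n\widehat l^{\,3})^{-1/2}$ has asymptotic coverage $\mathbb P(|\mathbb T|\le z)$. It requires neither a bandwidth nor an estimate of $h'(x)$.

## 5. Proofs

**5.1. Preliminary remarks, specific notations.** Unless otherwise stated, $c$ and $C$ are positive constants depending only on $a,a',L$. We put $a_j=a+j(a'-a)/3$ for $j=1,2$, so that $a(1+2\theta)\le a_1$.

*About IFR laws.* For any IFR law, define on $(0,\tau_X)$

$$\lambda=g/G,\qquad q(x)=x\lambda(x),\qquad m(x)=\frac{S(x)}{g(x)}=x\Big(1+\frac1{q(x)}\Big).$$

These functions are locally Lipschitz, and $1+q=S/G=m\lambda$. From (2), almost everywhere,

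$$(G/x)'=-S/x^2,\qquad g'=-hS/x,\qquad (\ln(1+q))'=\lambda-h. \tag{7}$$

The function $m(x)=1/\mathbb E[X^{-1}\mid X\ge x]$ is nondecreasing. So is $q$, because

$$\frac1{1+q(x)}=\int_1^\infty\exp\Big(-\int_1^sxh(ux)\,du\Big)\frac{ds}{s^2}.$$

By (7) and right-continuity, it follows that $h\le\lambda$. These facts also apply to the fitted law, on $(0,T)$.

*About the class $\mathcal I$.* On $(0,a']$ we have $S\ge e^{-La'}$, and $g\ge S(a')^2/L$ by the Cauchy-Schwarz inequality. Markov's inequality gives $S(2L)\le1/2$. With (2), (7) and the convexity of $H$, we obtain

$$c\le g\le C\ell\ \text{ on }(0,a'],\qquad G(a_2)\ge c,\qquad G(y)\le S(y)\le Ce^{-cy}\ \text{ for }y>0. \tag{8}$$

*About the empirical process.* Let $\Delta=G_n-G$ and $\nu(y)=\min(y^{1/5},y^{-3})$. For $x\in(0,a]$ and $0<b\le\theta x$, set

$$\delta=\sup_{y>0}\frac{|\Delta(y)|}{\nu(y)},\qquad N(x,b)=\sup_{|y-x|\le2\theta x}\frac{|\Delta(y)-\Delta(x)|}{b+|y-x|}.$$

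On an interval of probability $p$, the oscillation of $\Delta$ has second moment at most $Cp/n$ and fourth moment at most $Cp/n^2$. To see this, condition on the binomial number of observations in the interval and use the Dvoretzky-Kiefer-Wolfowitz inequality.

Apply the fourth-moment bound to the intervals $[0,2^{-j}]$ and $[2^j,\infty)$. Apply the second-moment bound to the intervals $\{|y-x|\le\min(2^jb,2\theta x)\}$. Summing over $j\ge0$ and using (8),

$$\mathbb E[\delta^4]\le\frac C{n^2},\qquad \mathbb E[N(x,b)^2]\le\frac{C\ell(x)}{nb}. \tag{9}$$

In particular, for $n\ge2$, the event $\Omega_n=\{\delta\le(\ln n)^{-2},\ T\le n\}$ satisfies

$$\mathbb P(\Omega_n^c)\le C(\ln n)^8/n^2. \tag{10}$$

**5.2. Proof of Proposition 2.1.** Since $\gamma_n(k)\ge n^{-1}\int_0^Tk$, the cumulative hazards $H_j$ of a minimising sequence are uniformly bounded on $[0,T]$. A subsequence converges on $[0,T)$ to a convex nondecreasing function $H_\infty$ with $H_\infty(0)=0$ and $H_\infty(T-)\le\liminf H_j(T)$. By dominated convergence in (3), the right derivative of $H_\infty$ is a minimiser.

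Let $\widehat h$ be any minimiser. Define the score $V$ and its primitive $\Xi$ by

$$Q(x)=\int_{(0,x]}\frac{dP_n}{\widehat g},\qquad V(x)=\frac{\widehat G(x)}xQ(x)-G_n(x),\qquad \Xi(t)=-\int_t^TV(x)\,dx. \tag{11}$$

By (2), the derivative of $\widehat g(y)$ when $\widehat h$ is moved in an integrable direction $k$ equals

$$-\widehat g(y)\int_0^yk+\int_y^Tk(s)\frac{\widehat G(s)}s\,ds.$$

The derivative of $\gamma_n$ is therefore $-\int_0^TkV$. The directions $\mathbf 1_{[t,T)}$ and $\pm\widehat h$ are admissible, and they give

$$\Xi\ge0,\qquad\int_{[0,T)}\Xi\,d\widehat h=0, \tag{12}$$

where $d\widehat h$ includes the mass $\widehat h(0)$ at $0$.

On $(0,Y_{(1)})$ we have $V=-1$, so $\Xi>0$ on $[0,Y_{(1)})$. Between consecutive observations, $V$ is strictly decreasing by (7). There $\Xi$ is strictly concave, hence positive. So $d\widehat h$ is carried by the observations.

Finally, all minimisers have a cumulative hazard that vanishes at $Y_{(1)}$. Among such functions, the term of (3) associated with $Y_{(1)}$ is strictly convex. This gives uniqueness. □

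We call *knots* the jump points of $\widehat h$ in $(0,T)$, and *gaps* the connected components of the rest of $(0,T)$. At a knot $\tau$, (12) gives $V(\tau-)\le0\le V(\tau)$, and the function $W(x)=xV(x)$ jumps by $\widehat m(\tau)/n$. Also $W(T-)=-T/n$ and $\widehat m(T-)=T$. At any observation $\tau$, the jump of $\Delta$ shows that $1/n\le2\delta\nu(\tau)$. Hence

$$\Xi(\tau)=0,\qquad |W(\tau\pm)|\le\widehat m(\tau)/n\le2\delta\,\widehat m(\tau)\nu(\tau) \tag{13}$$

at every knot, and also at $\tau=T$ for the left limits.

**5.3. Proof of Theorem 3.1.** The proof uses three deterministic lemmas, established in Section 5.7. The first one is global.

**Lemma 5.1.** *Assume $T>a_1$ and put $\kappa=\min(1,\widehat q(a_1))$. For $0<t\le a_1$,*

$$\Xi(t)\le\frac{C\delta}\kappa\Big(\ell(t)+\min\Big\{\frac1\kappa,\ln\frac T{a_1}\Big\}\Big).$$

The second one removes the dependence on $\kappa$.

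**Lemma 5.2.** *There is $n_0=n_0(a,a',L)$ such that, for $n\ge n_0$ and on $\Omega_n$, we have $T>a_2$ and, on $(0,a_1]$,*

$$\Xi\le C\delta\ell,\qquad \widehat h\le C,\qquad \widehat S\ge c,\qquad c\le\widehat g\le C\ell .$$

The third one is local, and does not refer to model (1).

**Lemma 5.3.** *Let $0<b\le r$, $\varepsilon>0$ and $K\ge1$. Let $H,\widehat H$ be continuous convex functions on $[-2r,2r]$, with right derivatives $h,\widehat h$, and put $\varphi=\widehat H-H$. Assume that $\widehat h$ is a step function, and call its jump points in $(-2r,2r)$ knots. Let $\Xi$ be a primitive of a right-continuous function $V$ of bounded variation, such that*

$$dV=\rho\varphi\,dy+dM,\qquad K^{-1}\le\rho\le K,\qquad |M(y)|\le\varepsilon(b+|y|).$$

*Assume that $0\le\Xi\le\varepsilon r^2$ and that $\Xi$ vanishes at the knots. Put $D=h(b)-h(-b)$. Then, with $C$ depending only on $K$:*

(i) *$|\varphi(y_1)|\le C\varepsilon$ whenever $|y_1|\le b$ and $(y_1-b/12,y_1+b/12)$ contains no knot;*

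(ii) *$\sup_{|y|\le b/4}|\varphi(y)|\le C(\varepsilon+bD)$ and $|\widehat h(0)-h(0)|\le C(D+\varepsilon/b)$.*

We work on $\Omega_n$, with $n\ge n_0$.

*An equation for the score.* Let $S^*=G_n+\widehat gQ$. By (2) and (11), $S^*+V=\widehat SQ/y$. By (7),

$$dS^*=Q\,d\widehat g=-\widehat h(S^*+V)\,dy.$$

So $\eta=S^*/\widehat S-1$ satisfies $\eta(0)=0$ and $\eta'=-\widehat hV/\widehat S$. Integrating by parts and using (12) and Lemma 5.2,

$$\eta(y)=-\frac{\widehat h(y)\Xi(y)}{\widehat S(y)}+\int_0^y\frac{\Xi\,\widehat h^2}{\widehat S},\qquad |\eta|\le C\delta\ell\ \text{ on }(0,a_1]. \tag{14}$$

Put $w(y)=\widehat m(y)/y^2$. Differentiating (11) gives

$$dV=w\,[\,y\,dP_n-\widehat gQ\,dy\,]=w\,[\,y\,dP_n+G_n\,dy-\widehat S(1+\eta)\,dy\,].$$

The measure $y\,dP_n+G_n\,dy$ is the one that defines the empirical norm of Chagny et al. (2016). By (2), it equals $S\,dy-y\,d\Delta+\Delta\,dy$. With $\varphi=\widehat H-H$, we get

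$$dV=\rho\varphi\,dy+dM,\qquad \rho=w\,\frac{S-\widehat S}{\widehat H-H},\qquad dM=w\,[-y\,d\Delta+(\Delta-\widehat S\eta)\,dy]. \tag{15}$$

The ratio $\rho/w$, defined by continuity where $\varphi=0$, lies between $S$ and $\widehat S$.

*Localisation.* Fix $x\in(0,a]$, $r=\theta x$ and $b\le r$, and normalise $M$ by $M(x)=0$. The interval $I=[x-2r,x+2r]$ is contained in $[x/2,3x/2]\cap(0,a_1]$. By Lemma 5.2 and (7), $\widehat g\ge c$ and $|\widehat g'|\le C/x$ on $I$. Hence $w/w(x)$ and $\rho/w(x)$ lie in $[c,C]$ on $I$. Since $1/w(x)\le Cx^2\ell(x)$, we also have

$$0\le\Xi/w(x)\le C\delta\ell(x)^2r^2\quad\text{on }I.$$

The function $yw(y)=1+1/\widehat q(y)$ is monotone. An integration by parts and (14) then give

$$|M(y)|/w(x)\le C\big(xN(x,b)+\delta\ell(x)\big)(b+|y-x|)\quad\text{on }I.$$

After translation and division by $w(x)$, Lemma 5.3 applies with

$$\varepsilon=C\big(xN(x,b)+\delta\ell(x)^2\big).$$

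By (9) and $b\le x$,

$$\mathbb E[\varepsilon^2]\le Cx\ell(x)^4/(nb). \tag{16}$$

Part (ii) of the lemma and the inequality $|\widehat S-S|\le|\varphi|$ give (4) and (5) for the contribution of $\Omega_n$. Here we use that $\widetilde h=\widehat h\le C$ on $[0,a]$, after increasing $n_0$ if necessary.

By (10), the contribution of $\Omega_n^c$ is at most $C\sqrt n\,\mathbb P(\Omega_n^c)\le C/n$. Both infima are at least $c/n$, so this term is absorbed. The same remark covers $n<n_0$. □

**5.4. Proof of Corollary 3.1.** (i) The risk in (4) is at most $CR(x)^2$, where

$$R(x)=\min\Big(1,\inf_{b\le\theta x}\{D(x,b)+(nb^3)^{-1/2}\}\Big).$$

For $t\in(0,1)$, put $b_t=(nt^2)^{-1/3}$. If $R(x)>2t$, then $x<b_t/\theta$ or $D(x,b_t)>t$. By monotonicity, $\int_{b/\theta}^aD(x,b)\,dx\le2bL$ for $b\le\theta a$. So $\{R>2t\}$ has Lebesgue measure at most $Cb_t/t$, and

$$\int_0^aR^2\le C\int_0^1b_t\,dt\le Cn^{-1/3}.$$

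For $\widehat S$, the same argument with $b_t=1/(nt^2)$ gives the bound

$$C\int_0^1t\min(1,b_t+b_t^2/t)\,dt\le Cn^{-4/5}.$$

(ii) Take $b=\min(\theta x,n^{-1/(2\beta+3)})$ and use $x\ell(x)^4\le C\sqrt x$. Up to a constant, the risk at $x$ is at most $n^{-2\beta/(2\beta+3)}+\min(1,n^{-1}x^{-5/2})$. The last term has integral $O(n^{-2/5})$, and $2\beta/(2\beta+3)\le2/5$.

(iii) Take $b=n^{-1/(2\beta+3)}$ in the first case, and a small fixed $b$ in the second. □

**5.5. Proof of Proposition 3.1.** In part (i), constants may depend on $h$ and $x$. By Le Cam's two-point bound, it suffices to find $h_n$ with $|h_n(x)-h(x)|\ge c\omega_n$ such that the two laws of $Y$ are at squared Hellinger distance $O(1/n)$.

Let $b$ be the largest of the numbers $2^{-j}\theta x$, $j\ge0$, such that $D(x,b)\le(nb^3)^{-1/2}$. Put $u=(nb^3)^{-1/2}$, so that $\omega_n\le\sqrt2\,u$.

If $b=\theta x$, take $h_n=(1+n^{-1/2})h$. The two laws of $X$ are the images, under one map, of the exponential laws with rates $1$ and $1+n^{-1/2}$. The claim follows.

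Otherwise $D(x,2b)>u/3$, and there are two cases. If $h(x+2b)-h(x)\ge u/6$, let $J=[x,x+4b)$. If not, then $h(x)-h(x-2b)\ge u/6$, and we let $J=[x-4b,x+b')$ with $b'\in(0,b)$ small. Let $\bar h$ be the mean of $h$ over $J$ and $d=|\bar h-h(x)|$. By right-continuity, we can choose $b'$ so that $d\ge u/13$ in both cases, and $\sup_Jh-\bar h\le2d$ in the second. Define

$$h_n=h+\frac u{13d}(\bar h-h)\mathbf 1_J .$$

This is a convex combination of two nondecreasing functions, and $|h_n(x)-h(x)|=u/13$. The cumulative hazards agree outside $J$ and differ by at most $ub$ on $J$.

By (2), the densities of $Y$ agree to the right of $J$. Elsewhere they differ by at most $C(ub\mathbf 1_J+ub^2)$, and $g\ge c$ there. Their $\chi^2$ divergence is thus at most $Cu^2b^3=C/n$.

For (ii), take $h=1+\mathbf 1_{[a/2,\infty)}$ and $b=n^{-1/3}$. Let $h_n$ equal $3/2$ on $[a/2-b,a/2+b)$ and $h$ elsewhere. Both laws are in $\mathcal I$, and $\|h_n-h\|^2=b/2$. The preceding computation bounds the $\chi^2$ divergence by $Cb^3=C/n$. □

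**5.6. Proof of Theorem 4.1.** Take $a=x$, and choose $a',L$ so that the law belongs to $\mathcal I$. Constants may now depend on $h$ and $x$. By (10), we may work on $\Omega_n$.

*About the limit process.* Almost surely, no $C^2$ majorant of $\mathbb Y$ touches it at $0$. Indeed, contact would force $\int_0^tB\le Ct^2$ near $0$. However, $\limsup_{t\downarrow0}t^{-3/2}\int_0^tB>0$ by scaling and Blumenthal's law. By (6), $t_-<0<t_+$. Both numbers are finite, because a cubic cannot dominate $\mathbb Y$ on a half-line.

Next, the contact set $\{\mathbb H=\mathbb Y\}$ almost surely equals the support of $d\mathbb H'''$. Let $J$ be an open interval with rational ends that does not contain $0$. Let $E_J$ be the set of paths for which $\mathbb H'''$ is constant on $J$ and $J$ contains a contact point. Take a smooth $\psi$ that is positive on $J$ and zero elsewhere.

If $\mathbb Y+s\psi\in E_J$, its solution of (6) also solves (6) for $\mathbb Y+s'\psi$ when $s'<s$, and then it has no contact point in $J$. So, among the values of $s$ for which the solution is unique, at most one satisfies $\mathbb Y+s\psi\in E_J$. The Fubini and Cameron-Martin theorems give $\mathbb P(\mathbb Y\in E_J)=0$, which proves the assertion.

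*Rescaling.* Put

$$u_n=\Big(\frac{24\sigma}{h'(x)\sqrt n}\Big)^{2/5},\qquad v_n=\frac\sigma{\sqrt{nu_n}}=\frac{h'(x)u_n^2}{24},$$

$$f_n(t)=\frac{\widehat H(x+u_nt)-H(x)-h(x)u_nt}{v_n},\qquad \Xi_n(t)=\frac{\Xi(x+u_nt)}{w(x)S(x)v_nu_n^2}.$$

Then $\varphi(x+u_nt)/v_n=f_n(t)-12t^2+o(1)$, locally uniformly. Lemma 5.3 (ii) with $b=4Ru_n$, together with (16), gives $\sup_{|t|\le R}|f_n(t)|=O_P(1)$ for each $R$. Since $f_n$ is convex, the sequence $(f_n)$ is tight for locally uniform convergence.

Near $x$, the function $w$ is bounded below and Lipschitz, with nonrandom constants. Hence $\rho(x+u_nt)/(w(x)S(x))\to1$ in probability, locally uniformly. By (14) and (15),

$$M(x+u_nt)=-xw(x)\big(\Delta(x+u_nt)-\Delta(x)\big)+O(u_n\delta),$$

and $\delta=o_P(v_n)$ by (9). It follows that, locally uniformly,

$$\Xi_n'(t)-\Xi_n'(0)=\int_0^tf_n-4t^3-B_n(t)+o_P(1), \tag{17}$$

where $B_n(t)=\sqrt{n/(u_ng(x))}\,\big(\Delta(x+u_nt)-\Delta(x)\big)$. This local empirical process converges weakly to $B$, since $g$ is continuous at $x$ and $nu_n\to\infty$.

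*A knot lies near $x$.* Let $b=Ru_n$ with $R\ge1$. If $[x-b,x+b]$ contains no knot, then $\widehat H$ is affine there, and Lemma 5.3 (i) gives

$$H(x+b/2)+H(x-b/2)-2H(x)\le C\varepsilon.$$

The left side is equivalent to $6R^2v_n$, while $\mathbb E[\varepsilon^2]\le Cv_n^2$. The probability of this event is therefore at most $C/R^4+o(1)$.

So there is a knot $x+u_ns_n$ with $s_n=O_P(1)$. By (13), $\Xi_n(s_n)=0$ and $\Xi_n'(s_n)=O_P(1/(nu_nv_n))=o_P(1)$. With (17), this shows that $(\Xi_n(0),\Xi_n'(0))$ is tight.

*Identification of the limit.* Every subsequence has a further subsequence along which, in a Skorokhod representation, $B_n$, $f_n$, $\Xi_n$ and $\Xi_n'(0)$ converge almost surely, the functions locally uniformly. By (17), the limit of $\Xi_n$ is $\mathbb H_*-\mathbb Y$, where $\mathbb H_*''=\lim f_n$ is convex. Moreover $\mathbb H_*\ge\mathbb Y$.

Each point in the support of $d\mathbb H_*'''$ is a limit of rescaled knots, at which $\Xi_n$ vanishes. Thus $\mathbb H_*$ satisfies (6), and $\mathbb H_*=\mathbb H$.

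Since $\mathbb H''$ is affine near $0$, convexity gives $(f_n(0),f_n'(0+))\to(\mathbb H''(0),\mathbb H'''(0))$. Now

$$\widehat H(x)-H(x)=v_nf_n(0),\qquad \widehat h(x)-h(x)=(v_n/u_n)f_n'(0+).$$

The first assertion follows, using $\widehat S=e^{-\widehat H}$.

We have $\mathbb H>\mathbb Y$ on $(t_-,t_+)$. So each compact subset of this interval eventually contains no rescaled knot, whereas $t_-$ and $t_+$ are limits of rescaled knots. Therefore $\widehat l/u_n\to t_+-t_-$, jointly with the previous limits.

Finally, $\widehat S(y)\to S(y)$ in probability for each $y<\tau_X$, by (5), and both vanish for $y>\tau_X$. By (2) and dominated convergence, $\widehat\sigma\to\sigma$ in probability. The identity $\sqrt{nu_n^3}\,v_n/u_n=\sigma$ completes the proof. □

**5.7. Proof of technical lemmas.**

**5.7.1.** *Proof of Lemma 5.1.* We start with two identities. Since $W/\widehat G=Q-xG_n/\widehat G$, differentiation gives

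$$d(W/\widehat G)=\frac{\widehat m}{\widehat G}\big(dP_n-\widehat\lambda G_n\,dx\big)=-\widehat m\,d(G_n/\widehat G).$$

Next, define

$$Z=\frac S{\widehat S}\,\frac{\widehat G}x-\frac Gx=\frac{G(\lambda-\widehat\lambda)}{1+\widehat q}.$$

When the first expression is differentiated, two terms cancel by (7), and

$$Z'=\frac{S\widehat G}{x\widehat S}\,(\widehat h-h). \tag{18}$$

The second expression, together with $G_n=G+\Delta$ and $1+\widehat q=\widehat m\widehat\lambda$, gives

$$d(W/\widehat G)=\widehat m^2Z\,d(1/\widehat G)-\widehat m\,d(\Delta/\widehat G). \tag{19}$$

We may assume that $t$ lies in a gap $(\tau,\tau')$. There $\widehat h-h$ is nonincreasing. By (18), there is $t^*\in[\tau,\tau']$ such that $Z$ is nondecreasing on $(\tau,t^*)$ and nonincreasing on $(t^*,\tau')$. If $\tau=0$, then $\widehat h=0$ on the gap and we take $t^*=0$.

On the gap, write $W=W_0+W_1$, where

$$W_0(x)=\widehat G(x)\int_\tau^x\widehat m^2Z\,d(1/\widehat G).$$

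The integral converges when $\tau=0$, because its integrand with respect to $dx$ is $\widehat m(g-G\widehat\lambda)/\widehat G$.

*Control of $W_1$.* By (19) and integration by parts,

$$W_1(x)=\frac{\widehat G(x)}{\widehat G(\tau)}\big[W(\tau)+\widehat m(\tau)\Delta(\tau)\big]-\widehat m(x)\Delta(x)+\int_\tau^x\frac{\widehat G(x)}{\widehat G(s)}\Delta(s)\,d\widehat m(s).$$

The bracket vanishes if $\tau=0$. Otherwise it is at most $3\delta\widehat m(\tau)\nu(\tau)$ in absolute value, by (13).

Since $\widehat m$ and $\widehat q$ are nondecreasing, $\widehat m(s)\le(2/\kappa)\max(s,a_1)$. For $x\le a_1$, this gives $|W_1(x)|\le C(\delta/\kappa)x^{1/5}$. For $x\ge a_1$ and $s\le x$, we use

$$\frac{\widehat G(x)}{\widehat G(s)}=\exp\Big(-\int_s^x\frac{\widehat q(y)}y\,dy\Big)\le\Big(\frac{\max(s,a_1)}x\Big)^\kappa\le C(1+s)\Big(\frac{a_1}x\Big)^\kappa.$$

We also have $(1+s)\nu(s)\le C(1+s)^{-2}$ and

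$$\sup_{s<T}\frac{\widehat m(s)}{(1+s)^2}+\int_0^T\frac{d\widehat m(s)}{(1+s)^2}\le\frac C\kappa.$$

Put $\zeta(x)=\min(1,(a_1/x)^\kappa)$, a nonincreasing function. With $\Lambda=C\delta/\kappa$, these bounds and (13) yield

$$|W_1(x)|\le\Lambda\min\big\{(x/a_1)^{1/5},\zeta(x)\big\},\qquad |W(\tau'-)|\le\Lambda\zeta(\tau'). \tag{20}$$

In particular $|W_0(\tau'-)|\le2\Lambda\zeta(\tau')$.

*First case: $\tau>0$ and $W_0\le0$ on $(\tau,t)$.* Since $\Xi(\tau)=0$, (20) gives

$$\Xi(t)=\int_\tau^t\frac{W(x)}x\,dx\le\int_\tau^t\frac{|W_1(x)|}x\,dx\le5\Lambda.$$

*Second case: $\tau=0$, or $W_0(s)>0$ for some $s\in(\tau,t)$.* We claim that $W_0\ge-|W_0(\tau'-)|$ on $[t,\tau')$.

Suppose that $W_0(x)<0$ at a point $x$ of this interval, and let $s'$ be the last zero of $W_0$ in $[\tau,x)$. Then $Z$ takes negative values arbitrarily close to $s'$, on its right. If $\tau>0$, then $s<s'$ and $Z$ takes a positive value before $s$, which forces $t^*\le s'$. If $\tau=0$, then $t^*=0\le s'$. Thus $Z$ is negative and nonincreasing on $(s',\tau')$, and so is $k=\widehat m^2Z$.

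For $y\in(s',\tau')$, we deduce that

$$W_0(y)=\widehat G(y)\int_{s'}^yk\,d(1/\widehat G)\ge k(y)\Big(1-\frac{\widehat G(y)}{\widehat G(s')}\Big)\ge k(y).$$

Therefore $W_0'=\widehat\lambda(k-W_0)\le0$ on $(s',\tau')$, and the claim follows.

By the claim and (20), $-W\le3\Lambda\zeta$ on $[t,\tau')$. Since $\Xi(\tau')=0$,

$$\Xi(t)\le3\Lambda\int_t^T\frac{\zeta(x)}x\,dx\le3\Lambda\Big(\ln\frac{a_1}t+\min\Big\{\frac1\kappa,\ln\frac T{a_1}\Big\}\Big).\qquad\square$$

**5.7.2.** *Proof of Lemma 5.2.* We have $|\Delta|\le\delta$. On $\Omega_n$ and for $n$ large, (8) then gives $G_n(a_2)\ge c$ and $P_n((a_1/4,a_1/2])\ge c$. In particular $T>a_2$.

*Lower bound for $\kappa$.* Suppose that $\kappa<1$, so that $\widehat q\le\kappa$ on $(0,a_1]$. For $s\le x\le a_1$, we have $\widehat G(x)/\widehat G(s)\ge s/x$ and $1/\widehat g(s)\ge s/(\kappa\widehat G(s))$. By (11), for $x\in[a_1/2,a_1]$,

$$V(x)\ge\frac1{\kappa x^2}\int_{(0,x]}s^2\,dP_n(s)-1\ge\frac c\kappa-1.$$

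Using $\Xi(a_1/2)\ge0$, Lemma 5.1 and the definition of $\Omega_n$, we obtain

$$\frac{a_1}2\Big(\frac c\kappa-1\Big)\le\Xi(a_1)\le\frac C{\kappa\ln n}.$$

Hence $\kappa$ is bounded below for $n$ large. Lemma 5.1 now gives $\Xi\le C\delta\ell$ on $(0,a_1]$.

*Upper bound for $\widehat q(a_1)$.* Since $\widehat g$ is nonincreasing, $Q\le1/\widehat g$, and so $V\le1/\widehat q-G_n$. Therefore

$$0\le\Xi(a_2)\le C\delta+(a_2-a_1)\big(1/\widehat q(a_1)-G_n(a_2)\big),$$

which gives $\widehat q(a_1)\le C$ for $n$ large.

It follows that $\widehat h\le\widehat\lambda(a_1)\le C$ and $\widehat S\ge c$ on $[0,a_1]$. Also $\widehat g(a_1)=\widehat S(a_1)/\widehat m(a_1)\in[c,C]$. The bounds on $\widehat g$ then follow from (7). □

**5.7.3.** *Proof of Lemma 5.3.* Constants here depend only on $K$. At a knot $\tau$ we have $V(\tau-)\le0\le V(\tau)$. Since $V-M$ is continuous,

$$|V(\tau\pm)|\le2\varepsilon(b+|\tau|). \tag{21}$$

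*A preliminary bound.* Let $J$ be a closed interval of length $l\ge b/12$ that meets $[-b,b]$. Assume that one end of $J$ is a knot, or that $l\ge r$. We claim that

$$\varphi\le-\Phi<0\text{ on }J\quad\Longrightarrow\quad\Phi\le C\varepsilon. \tag{22}$$

On $J$ we have $|M|\le C\varepsilon l$. If one end is a knot, integrate twice from that end and use (21). The value of $\Xi$ at the other end is nonnegative and at most $C\varepsilon l^2-\Phi l^2/(2K)$. If $l\ge r$, the second difference of $\Xi$ over $J$, with step $l/2$, is at least $-2\varepsilon l^2$ and at most $C\varepsilon l^2-\Phi l^2/(4K)$. This proves (22).

*Proof of* (i). Let $(y_-,y_+)$ be the largest subinterval of $(-2r,2r)$ that contains $y_1$ and no knot. Its two sides have lengths $l_\pm=|y_\pm-y_1|\in[b/12,3r]$. A side that does not end at a knot has length at least $r$.

The function $\varphi$ is concave on $[y_-,y_+]$, so $\varphi\le\varphi(y_1)$ on one whole side. By (22), $\varphi(y_1)\ge-C\varepsilon$.

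Suppose now that $\varphi(y_1)>0$. Let $z_\pm$ be the zero of $\varphi$ on the corresponding side, or $y_\pm$ if there is none. Let $\psi$ be affine on each side, with $\psi(y_1)=\varphi(y_1)$ and $\psi(z_\pm)=0$. Then $\psi$ is concave. By concavity of $\varphi$, we have $\varphi\ge\psi\ge0$ on $[z_-,z_+]$, and $\varphi\le\psi\le0$ on the rest of $[y_-,y_+]$. Thus $\varphi\psi\ge\psi^2$. Let $\Psi_\pm\ge\varphi(y_1)$ be the maximum of $|\psi|$ on each side.

Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-3r/2,3r/2]$ and to $0$ near $\pm2r$, such that $|\chi'|\le C/r$ and $|\chi''|\le C/r^2$. It equals $1$ on at least a sixth of each side. Since $\psi$ is affine on each side,

$$c\sum_\pm l_\pm\Psi_\pm^2\le\int_{y_-}^{y_+}\chi\psi\rho\varphi=\big[\chi\psi(V-M)\big]_{y_-}^{y_+}+\int_{y_-}^{y_+}(\chi\psi)'M+\int_{(y_-,y_+)}\Xi\,d(\chi\psi)'.$$

We have integrated by parts twice. The second integration has no boundary term, because at each end either $\Xi=0$ or $\chi$ vanishes nearby.

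By (21) and the bound on $M$, the first two terms are at most $C\varepsilon\sum_\pm l_\pm\Psi_\pm$. In the third term, the kink of $\psi$ makes a nonpositive contribution. What remains is at most $\varepsilon r^2\int(2|\chi'\psi'|+|\chi''\psi|)$. On a given side this vanishes unless $l_\pm\ge r/2$, and it is then at most $C\varepsilon l_\pm\Psi_\pm$. Therefore

$$\sum_\pm l_\pm\Psi_\pm(c\Psi_\pm-C\varepsilon)\le0,$$

and $\varphi(y_1)\le\min(\Psi_-,\Psi_+)\le C\varepsilon$.

*Proof of* (ii). Each of the intervals $[-b,-b/2]$ and $[b/2,b]$ contains a point where $\varphi\le C\varepsilon$. To see this, divide the interval into thirds. If an outer third has no knot in its interior, apply (i) at its midpoint. Otherwise the interval contains knots $\tau<\tau'$ with $\tau'-\tau\ge b/6$, and (21) gives $\int_\tau^{\tau'}\rho\varphi\le C\varepsilon b$.

The function $\varphi_0(y)=\widehat H(y)-H(0)-h(0)y$ is convex, and $\varphi\le\varphi_0\le\varphi+bD$ on $[-b,b]$. With $\varepsilon'=\varepsilon+bD$, it follows that $\varphi\le\varphi_0\le C_1\varepsilon'$ on $[-b/2,b/2]$.

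For the lower bound, let $|y_1|\le b/4$ and $\varphi(y_1)=-\Phi$. We may assume that $\Phi\ge2(C_1+1)\varepsilon'$. By (i), we may also assume that a knot lies within $b/12$ of $y_1$. Convexity of $\varphi_0$ gives, on $[y_1-b/8,y_1+b/8]$,

$$\varphi\le\tfrac12(-\Phi+\varepsilon'+C_1\varepsilon')\le-\Phi/4.$$

The knot splits this interval in two. Applying (22) to the longer piece yields $\Phi\le C\varepsilon$.

Thus $|\varphi|$ and $|\varphi_0|$ are at most $C\varepsilon'$ on $[-b/4,b/4]$. By convexity, $|\widehat h(0)-h(0)|=|\varphi_0'(0+)|\le C\varepsilon'/b$. □
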